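# Bohr Sets and the Parameters of a Strongly Convergent Method for Maximal Monotone Operators, Fixed-Point Problems, and Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the anchored iteration of Wu, Cheng, and Qu for a common solution of a fixed-point problem, an equilibrium problem, and a monotone inclusion in a Hilbert space. Assume that the relaxation parameters stay away from 1 and that the forward steps stay below, and away from, their critical value. We determine exactly which relaxation and resolvent parameters give strong convergence for all data and all anchoring sequences of Wittmann type. When the relaxation parameters tend to zero, the condition is that every Bohr set contain, for each of the two resolvent sequences, a set with bounded gaps on which that sequence stays away from zero. For a single anchoring sequence we give a sufficient condition that admits vanishing parameters. For summable relaxations this condition is also necessary, provided convergence is required to persist under solution-preserving approximations of the nonexpansive mapping.

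## 1. Introduction

Let $H$ be a real Hilbert space and let $C\subset H$ be nonempty, closed, and convex. We consider three problems on $C$.

The first asks for a point of $\mathrm{Fix}(S)$, where $S:C\to C$ is nonexpansive. Wittmann [1] proved that Halpern's iteration [2], $x_{n+1}=\beta_n\omega+(1-\beta_n)Sx_n$, converges strongly when a fixed point exists and

$$\beta_n\in(0,1),\qquad \beta_n\to0,\qquad \sum_n\beta_n=\infty,\qquad \sum_n|\beta_{n+1}-\beta_n|<\infty. \tag{1}$$

Yamada's hybrid steepest descent method [3] replaces $1-\beta_n$ by $I-\beta_nV$, with $V$ strongly monotone and Lipschitz.

The second asks for a point of $\mathrm{EP}(f)=\{x\in C: f(x,y)\ge0\ \forall y\in C\}$. As in [4, 5], the function $f:C\times C\to\mathbb R$ is subject to the following hypotheses, for all $x,y,z\in C$:

(A1) $f(x,x)=0$;

(A2) $f(x,y)+f(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;

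(A4) $f(x,\cdot)$ is a lower semicontinuous convex function.

For $r>0$ and $x\in H$, we write $T_rx$ for the point $u\in C$ with $f(u,y)+r^{-1}\langle y-u,u-x\rangle\ge0$ for all $y\in C$.

The third asks for a zero of $A+B$. Here $B$ is maximal monotone with domain in $C$ and resolvent $J_\lambda=(I+\lambda B)^{-1}$. The mapping $A:C\to H$ is $\alpha$-inverse strongly monotone, that is, $\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2$.

Suppose that $\Omega=(A+B)^{-1}0\cap\mathrm{Fix}(S)\cap\mathrm{EP}(f)$ is nonempty. Wu, Cheng, and Qu [6] studied the case $S_n\equiv S$ of the iteration

$$u_n=T_{r_n}x_n,\qquad x_{n+1}=\beta_n\omega+(I-\beta_nV)\big[\alpha_nx_n+(1-\alpha_n)J_{\lambda_n}(I-\lambda_nA)S_nu_n\big]. \tag{2}$$

Their Theorem 9 gives strong convergence to a point of $\Omega$ under (1), a restriction on the constants of $V$, the bound $\sup\lambda_n<2\alpha$, and

$$\sum\alpha_n<\infty,\quad \inf\lambda_n>0,\quad \inf r_n>0,\quad \sum|\lambda_{n+1}-\lambda_n|<\infty,\quad \sum|r_{n+1}-r_n|<\infty. \tag{3}$$

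The related results known to us fall into two groups. Those that allow an arbitrary nonexpansive mapping restrict the variation of the operators; see Takahashi and Takahashi [7], Aoyama et al. [8], and Aoyama and Kimura [9]. The other group relies on averaged or strongly (quasi-)nonexpansive operators. It includes Suzuki [10], Maingé [11], and Aoyama and Kimura [12], as well as the methods of Cegielski and Zalas [13] and Gibali, Reich, and Zalas [14], in which constraints may be used intermittently. Recent quantitative work such as [15] concerns one fixed mapping. The operator in (2) need not be averaged, and we know of no earlier theorem covering even $\alpha_n=0$ with arbitrary $r_n\in[1,2]$.

In this paper we replace (3) by a necessary and sufficient condition. We fix $\alpha>0$ and assume throughout that

$$\alpha_n\ge0,\qquad \sup\alpha_n<1,\qquad \lambda_n>0,\qquad \bar\lambda:=\sup\lambda_n<2\alpha,\qquad r_n>0. \tag{4}$$

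A subset of $\mathbb N$ is *syndetic* if, for some $L$, it meets every set of $L$ consecutive positive integers. A *Bohr set* is a set

$$\mathcal B(\chi,n_0,\varepsilon)=\Big\{n\in\mathbb Z:\max_{1\le l\le k}|\chi_l^{\,n}-\chi_l^{\,n_0}|<\varepsilon\Big\},$$

where $\chi_1,\dots,\chi_k$ are complex numbers of modulus one, $n_0\in\mathbb Z$, and $\varepsilon>0$. Every two-sided arithmetic progression is a Bohr set.

Our main result, Theorem 8, is the following. Under (4), iteration (2) with $S_n\equiv S$ converges strongly to a point of $\Omega$ for all data and all $\{\beta_n\}$ satisfying (1) if and only if both $t_n=r_n$ and $t_n=\lambda_n$ have these two properties:

(C1) for some $\delta>0$, the set $\{n:t_n\ge\delta\}$ is syndetic;

(C2) for every Bohr set $\mathcal B$ there is $\delta>0$ such that $\{n\in\mathcal B\cap\mathbb N:t_n\ge\delta\}\cup\{n:\alpha_n\ge\delta\}$ is syndetic.

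Thus the variation of the parameters plays no role, while their arithmetic does. Taking $r_n=1$ on a set of density $0.01$, and small elsewhere, can succeed where a set of density $0.99$ fails (Example 13).

For one prescribed $\{\beta_n\}$, Theorem 6 gives a sufficient condition that allows $r_n,\lambda_n\to0$, and Theorem 7 gives a necessary one. Theorem 9 shows that, when $\sum\alpha_n<\infty$, the sufficient condition is exact if approximations $S_n$ of $S$ are admitted. For one prescribed $\{\beta_n\}$ and $S_n\equiv S$ we do not obtain a characterization in general. Section 4 treats variational inequalities and optimization.

The convergence proof combines three classical ideas: the Krylov–Bogolyubov construction of invariant measures, an inequality from nonlinear ergodic theory [16], and the almost periodicity of recurrent orbits of contractions, in the spirit of Dafermos and Slemrod [17]. The counterexamples use the saddle operator of a linear constraint, as in Rockafellar [18].

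## 2. Preliminaries

A *problem* consists of $H,C,S,f,A,B$ as above with $\Omega\ne\emptyset$, a Lipschitz and $\gamma$-strongly monotone $V:H\to H$ with $\gamma>0$, and points $\omega,x_1\in H$. The set $\Omega$ is closed and convex, so there is exactly one $z_0\in\Omega$ with

$$\langle Vz_0-\omega,\,y-z_0\rangle\ge0\qquad\forall y\in\Omega. \tag{5}$$

An *approximation of $S$* is a sequence of nonexpansive mappings $S_n:C\to C$ such that $\Omega\subset\mathrm{Fix}(S_n)$ and $S_nx\to Sx$ for each $x\in C$. The constant sequence $S_n\equiv S$ is one.

An *interval* is a finite set of consecutive positive integers, and $\beta(N)=\sum_{n\in N}\beta_n$. In place of (1) we use the weaker condition of Cho, Kang, and Zhou [19]:

$$\beta_n\in(0,1),\quad\beta_n\to0,\quad\sum\beta_n=\infty,\quad |\beta_{n+1}-\beta_n|\le o(\beta_n)+\sigma_n\ \text{ with }\ \sigma_n\ge0,\ \sum\sigma_n<\infty. \tag{6}$$

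It implies that, for intervals $I_j$,

$$\min I_j\to\infty\ \text{ and }\ \sup_j\beta(I_j)<\infty\quad\Longrightarrow\quad\sum_{n\in I_j}|\beta_{n+1}-\beta_n|\to0. \tag{7}$$

Let $I(m)$ be the longest interval that starts at $m$ and has $\beta(I(m))\le1$. For $N\subset\mathbb N$ put
$$\operatorname{dens}N=\limsup_{m\to\infty}\beta(N\cap I(m)).$$
This set function is monotone and finitely subadditive. A nonnegative sequence $\{c_n\}$ *dominates* $\{\beta_n\}$ if

$$\lim_{L\to\infty}\operatorname{dens}\{m:\ c_m+\dots+c_{m+L-1}\le KL\beta_m\}=0\qquad\text{for every }K>0. \tag{8}$$

For $t_n=r_n$ or $t_n=\lambda_n$, write $w_n=\min\{1,t_n\}^2$. The *control sequences* are

$$\{w_n\}\qquad\text{and}\qquad\{w_n\mathbf 1_{\mathcal B}(n)+\alpha_n\}, \tag{9}$$

for both choices of $t_n$ and all Bohr sets $\mathcal B$.

**Lemma 1** (see [4, 5, 20, 21, 22]).

(i) *The mapping $T_r:H\to C$ is well defined and firmly nonexpansive, and $\mathrm{Fix}(T_r)=\mathrm{EP}(f)$.*

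(ii) *If $R_t$ denotes either $T_t$ or the resolvent of a maximal monotone operator, then $\|R_sx-R_tx\|\le s^{-1}|s-t|\,\|x-R_sx\|$ for $s,t>0$.*

(iii) *If $Q:H\to H$ is nonexpansive, $x_n\rightharpoonup p$, and $x_n-Qx_n\to0$, then $Qp=p$.*

(iv) *For $0<\lambda\le2\alpha$, the mapping $G_\lambda=J_\lambda(I-\lambda A):C\to C$ is nonexpansive, and $\mathrm{Fix}(G_\lambda)=(A+B)^{-1}0$.*

**Lemma 2.** *Let $0<\lambda\le\bar\lambda$, $r>0$, $v\in C$, $x\in H$, and $z\in(A+B)^{-1}0$. Then*

$$\|G_\lambda v-z\|^2\le\|v-z\|^2-\Big(1-\frac{\bar\lambda}{2\alpha}\Big)\|v-G_\lambda v\|^2, \tag{10}$$

$$\lambda\|v-G_{\bar\lambda}v\|\le\bar\lambda\|v-G_\lambda v\|,\qquad \min\{1,r\}\,\|x-T_1x\|\le2\|x-T_rx\|. \tag{11}$$

*Proof.* Put $h=G_\lambda v$ and $y=Av-Az$. Firm nonexpansiveness of $J_\lambda$ gives
$$\|h-z\|^2\le\|v-z-\lambda y\|^2-\|v-h-\lambda y\|^2\le\|v-z\|^2-\|v-h\|^2+2\lambda\langle v-h,y\rangle-2\lambda\alpha\|y\|^2.$$
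The last two terms add up to at most $\lambda\|v-h\|^2/(2\alpha)$, which proves (10). The point $G_\lambda v$ is the value at $v$ of the resolvent of the maximal monotone operator $B(\cdot)+Av$. Hence both parts of (11) follow from Lemma 1(ii) and the triangle inequality. □

**Lemma 3.** *Let $\mathcal B$ be a Bohr set.*

(i) *The set $\mathcal B\cap\mathbb N$ is syndetic.*

(ii) *There are finitely many Bohr sets such that every translate of $\mathcal B$ contains one of them.*

(iii) *There is a function $\phi(n)=b_0+\operatorname{Re}\sum_{l=1}^d b_l\zeta_l^{\,n}$, with $b_0>0$, $|\zeta_l|=1$, and $\zeta_l\ne1$, such that $\phi\le0$ outside $\mathcal B$.*

*Proof.* Let $\mathcal B=\mathcal B(\chi,n_0,\varepsilon)$. Its translates are the sets $\mathcal B(\chi,n,\varepsilon)$. Choose $n_1,\dots,n_m$ such that every $\chi^n$ is at distance less than $\varepsilon/2$ from some $\chi^{n_i}$ in the maximum norm. The translates $\mathcal B(\chi,n_i,\varepsilon)$ cover $\mathbb Z$, which gives (i). Every translate contains some $\mathcal B(\chi,n_i,\varepsilon/2)$, which gives (ii).

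For (iii) we may assume $\varepsilon<2$. The real trigonometric polynomial
$$P(n)=\prod_l\big(1-|\chi_l^{\,n}-\chi_l^{\,n_0}|^2/4\big)$$
takes values in $[0,1]$ and is at most $\theta_1=1-\varepsilon^2/4$ outside $\mathcal B$. Fix $\theta_2\in(\theta_1,1)$. Then $P\ge\theta_2$ on a smaller Bohr set, which has positive lower density by (i). For large $N$, the function $\phi=P^N-\theta_1^N$ therefore has positive mean, and this mean is its constant term $b_0$. □

**Lemma 4.** *Let $\nu$ be an $S$-invariant Borel probability measure carried by a bounded, closed, separable subset of $C$. Let $X$ be its support in the norm topology.*

(i) *The mapping $S$ sends $X$ isometrically into itself.*

(ii) *For $p\in X$ and $\varepsilon>0$ there is a Bohr set $\mathcal B_0$ such that $\|S^ip-p\|<\varepsilon$ for all nonnegative $i\in\mathcal B_0$.*

(iii) *The barycenter $\bar p=\int p\,d\nu(p)$ is a fixed point of $S$.*

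*Proof.* (i) Continuity and invariance give $SX\subset X$. The continuous nonnegative function $\|p-q\|-\|Sp-Sq\|$ has integral zero with respect to $\nu\otimes\nu$. It therefore vanishes on $X\times X$.

(ii) For each $\rho>0$, the ball of radius $\rho$ about $S^ip$ has at least the measure of the ball of radius $\rho$ about $p$, and the latter is positive. Hence the orbit of $p$ is totally bounded. Its closure $Y$ is compact, so the isometry $S:Y\to Y$ is onto.

Define $\varphi(i)=\|S^ip-p\|$ for $i\in\mathbb Z$. The translates of $\varphi$ lie in the family of functions $i\mapsto\|S^iq-p\|$, $q\in Y$, which is compact in the supremum norm. Thus $\varphi$ is almost periodic, and so it is within $\varepsilon/3$ of a trigonometric polynomial $P$ [23]. We have $|P(i)-P(0)|<\varepsilon/3$ on a Bohr set centered at $0$. Since $\varphi(0)=0$, this set has the required property.

(iii) By invariance and nonexpansiveness,
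$$\int\|p-\bar p\|^2d\nu+\|\bar p-S\bar p\|^2=\int\|p-S\bar p\|^2d\nu=\int\|Sp-S\bar p\|^2d\nu\le\int\|p-\bar p\|^2d\nu.\qquad\square$$

The last lemma supplies the counterexamples for Theorems 7–9. Choose either $t_n=r_n$ and $s=0$, or $t_n=\lambda_n$ and $s=1$. Given a Bohr set $\mathcal B$, take $\phi$ from Lemma 3(iii), with $d=0$ if $\mathcal B=\mathbb Z$.

Regard $E=\mathbb R\times\mathbb C^d\times\mathbb R$ as a real Euclidean space, and let $e,e'$ be the positive unit vectors of its first and last factors. Put
$$U=\operatorname{diag}(1,\zeta_1,\dots,\zeta_d,-1),\qquad q_n=(d+1)^{-1/2}(1,\zeta_1^{\,n-s},\dots,\zeta_d^{\,n-s},0).$$
Let $a$ be the unit vector in the direction of $(b_0,\bar b_1,\dots,\bar b_d,0)$. Then $\langle a,q_{n+s}\rangle$ is a positive multiple of $\phi(n)$, and

$$Uq_n=q_{n+1},\qquad\langle e,q_n\rangle=(d+1)^{-1/2},\qquad\langle a,e\rangle>0,\qquad\langle a,q_{n+s}\rangle\le\mathbf 1_{\mathcal B}(n). \tag{12}$$

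**Lemma 5.** *Let $O_n\to I$ be orthogonal maps of $E$. Let $p_n\in E$ be unit vectors with $p_{n+1}=O_nUp_n$ and $\langle e,p_n\rangle\ge0$, and put*
$$\kappa_n=w_n\langle a,p_{n+s}\rangle_++\alpha_n\|p_{n+1}-p_n\|.$$
*Suppose that there are intervals $I_j$ with $\min I_j\to\infty$ and*

$$\sup_j\sum_{n\in I_j}(\kappa_n+\beta_n)<\infty,\qquad\liminf_{j}\sum_{n\in I_j}\beta_n\langle e,p_{n+1}\rangle>0. \tag{13}$$

*Then there are a finite-dimensional problem with $V=I$ and an approximation $\{S_n\}$ for which (2) does not converge to a point of $\Omega$. Here $S_n\to S$ uniformly on bounded sets, and $S_n\equiv S$ if $O_n\equiv I$.*

*Proof.* Let $H=E\times\mathbb R$, $C=E\times[0,\infty)$, $A=0$, $\omega=(e,0)$, and $x_1=0$. Let $\Pi:E\to E$ replace the first coordinate by its positive part. Define
$$S(\xi,\rho)=(U\Pi\xi,0),\qquad W_n=O_nU\Pi,\qquad S_n(\xi,\rho)=(W_n\xi,0),\qquad\Gamma(\xi,\rho)=(\rho a,-\langle a,\xi\rangle).$$

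The operator $\Gamma$ is linear and skew. Write $N_C$ for the normal cone operator of $C$. If $s=0$, take $f(x,y)=\langle\Gamma x,y-x\rangle$ and $B=N_C$. If $s=1$, take $f=0$ and $B=\Gamma+N_C$. In each case the resolvent with parameter $t_n$ is that of $\Gamma+N_C$, and the other resolvent is $P_C$.

The zeros of $\Gamma+N_C$ are the points $(\xi,0)$ with $\langle a,\xi\rangle\le0$, and $\mathrm{Fix}(S)=\{(te,0):t\ge0\}$. Thus $\Omega=\{0\}$ by (12), and $\{S_n\}$ is an approximation of the kind stated.

The resolvent of $\Gamma+N_C$ with parameter $t_n$ sends $(\xi,0)$ to the solution $(\xi',\rho')$ of $\xi'=\xi-t_n\rho'a$, $\rho'=t_n\langle a,\xi'\rangle_+$. Hence
$$\xi'=R_n\xi:=\xi-\frac{t_n^2}{1+t_n^2}\langle a,\xi\rangle_+\,a.$$
When $s=0$, the last coordinate of $x_n$ is always zero. So in both cases the $E$-components $\xi_n$ of $x_n$ satisfy
$$\xi_{n+1}=\beta_ne+(1-\beta_n)\big[\alpha_n\xi_n+(1-\alpha_n)Y_n\xi_n\big],$$
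where $Y_n=W_nR_n$ if $s=0$, and $Y_n=R_nW_n$ if $s=1$.

Neither $W_n$ nor $R_n$ increases norms. Moreover, for $\xi,p\in E$,
$$\langle W_n\xi,p_{n+1}\rangle=\langle\Pi\xi,p_n\rangle\ge\langle\xi,p_n\rangle,\qquad\langle R_n\xi,p\rangle\ge\langle\xi,p\rangle-w_n\|\xi\|\langle a,p\rangle_+.$$
It follows that
$$\langle\xi_{n+1},p_{n+1}\rangle-\langle\xi_n,p_n\rangle\ge\beta_n\langle e,p_{n+1}\rangle-(\kappa_n+\beta_n)\|\xi_n\|.$$
If $\xi_n\to0$, summation over $I_j$ contradicts (13). □

## 3. Strong Convergence Theorems

We prove the convergence theorem first and then its converses. Condition (4) remains in force.

**Theorem 6.** *Let $\{\beta_n\}$ satisfy (6), and suppose that every control sequence (9) dominates $\{\beta_n\}$. Then, for every problem and every approximation $\{S_n\}$ of $S$, the sequence generated by (2) converges strongly to the solution $z_0$ of (5).*

*Proof.* After a translation we may assume that $z_0=0$. Put $g=V0-\omega$, so that $\langle g,y\rangle\ge0$ on $\Omega$. Write
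$$v_n=S_nu_n,\qquad h_n=G_{\lambda_n}v_n,\qquad y_n=\alpha_nx_n+(1-\alpha_n)h_n,\qquad\Delta_n=\|x_n\|^2-\|y_n\|^2.$$
Then $x_{n+1}=y_n-\beta_n(Vy_n-\omega)$. We proceed in six steps.

*Step 1. Boundedness and basic estimates.*

We have $\|h_n\|\le\|v_n\|\le\|u_n\|\le\|x_n\|$, and hence $\Delta_n\ge0$. For large $n$, the mapping $I-\beta_nV$ is $(1-\gamma\beta_n/2)$-Lipschitz. Consequently
$$\|x_{n+1}\|\le(1-\gamma\beta_n/2)\|x_n\|+\beta_n\|g\|,$$
and all the sequences above are bounded. In particular, $\|x_{n+1}-y_n\|=O(\beta_n)$.

In the rest of the proof, $M$ is one sufficiently large constant. Strong monotonicity gives, for large $n$,

$$\|x_{n+1}\|^2\le(1-2\gamma\beta_n)\|x_n\|^2+\vartheta_n,\qquad\vartheta_n:=-2\beta_n\langle g,y_n\rangle+M\beta_n^2. \tag{14}$$

Since $\Delta_n=\|x_n\|^2-\|x_{n+1}\|^2+O(\beta_n)$, we also have

$$\sum_{n\in I}\Delta_n\le M\qquad\text{for every interval }I\text{ with }\beta(I)\le2. \tag{15}$$

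Next, use the identity
$$\Delta_n=(1-\alpha_n)(\|x_n\|^2-\|h_n\|^2)+\alpha_n(1-\alpha_n)\|x_n-h_n\|^2.$$
Together with (4), (10), and the firm nonexpansiveness of $T_{r_n}$, it yields

$$\|x_n-u_n\|^2+(\|u_n\|^2-\|v_n\|^2)+\|v_n-h_n\|^2+\alpha_n\|x_n-h_n\|^2\le M\Delta_n. \tag{16}$$

All four terms on the left are nonnegative. As $\|y_n-h_n\|=\alpha_n\|x_n-h_n\|$, it follows that

$$\|x_n-u_n\|+\|x_{n+1}-v_n\|+\|x_{n+1}-h_n\|\le M\big(\sqrt{\Delta_n}+\beta_n\big). \tag{17}$$

The two resolvents will be treated together. Let
$$(t_n,Q,\tilde x_n,s)=(r_n,\,T_1,\,x_n,\,0)\qquad\text{or}\qquad(\lambda_n,\,G_{\bar\lambda}P_C,\,v_n,\,1).$$
In each case $Q$ is nonexpansive on $H$. Its fixed-point set is $\mathrm{EP}(f)$ in the first case and $(A+B)^{-1}0$ in the second. By (11) and (16),

$$w_n\|\tilde x_n-Q\tilde x_n\|^2\le M\Delta_n. \tag{18}$$

*Step 2. A stationary limit of the iterates.*

In Steps 2–5, let $I_j$ be any intervals such that

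$$\min I_j\to\infty,\qquad\beta(I_j)\le1,\qquad\beta(I_j)\to\tau>0. \tag{19}$$

Let $\mathsf P_j$ give mass $\beta_k/\beta(I_j)$ to each $k\in I_j$, and let $\mathsf E_j$ be the corresponding expectation over $k$. By summation by parts and (7),

$$\mathsf E_j(c_{k+1}-c_k)\to0\qquad\text{for every bounded real sequence }\{c_k\}. \tag{20}$$

By (15) and $\beta_n\to0$,

$$\mathsf E_j\Delta_{k+i}\to0\qquad\text{for each fixed }i\ge0. \tag{21}$$

Let $D$ be a closed ball of $\overline{\operatorname{span}}\{x_n\}$ containing all $x_n$. In the weak topology, $D$ is compact and metrizable, and its weak and norm Borel sets agree. Let $\mathcal D$ be the product space of all sequences $(p_0,p_1,\dots)$ in $D$.

After passing to a subsequence, the laws of $(x_k,x_{k+1},\dots)$ under $\mathsf P_j$ converge to a probability measure $\mu$ on the compact metrizable space $\mathcal D$. By (20), $\mu$ is invariant under the shift. The portmanteau theorem gives, for every open $\mathcal O\subset\mathcal D$,

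$$\liminf_j\mathsf P_j\{k:(x_k,x_{k+1},\dots)\in\mathcal O\}\ge\mu(\mathcal O). \tag{22}$$

*Step 3. The measure $\mu$ is carried by orbits of $S$.*

Let $(p_i)$ belong to the support of $\mu$. By (21) and (22), there is a sequence of indices $k\to\infty$ along which
$$\Delta_k\to0,\qquad x_k\rightharpoonup p_0,\qquad x_{k+1}\rightharpoonup p_1.$$
By (16) and (17), along these indices $u_k\rightharpoonup p_0$, $v_k\rightharpoonup p_1$, and $\|u_k\|^2-\|v_k\|^2\to0$. In particular, $p_0\in C$.

Expand the inequality $\|v_k-S_kp_0\|^2\le\|u_k-p_0\|^2$ and use $S_kp_0\to Sp_0$. In the limit we obtain $\|Sp_0\|^2-2\langle p_1,Sp_0\rangle\le-\|p_0\|^2$, that is,
$$\|p_1-Sp_0\|^2\le\|p_1\|^2-\|p_0\|^2.$$
The right side has $\mu$-integral zero by shift invariance. Hence $p_1=Sp_0$ almost surely, and therefore $p_i=S^ip_0$ for all $i$, almost surely.

The law $\nu$ of $p_0$ is thus $S$-invariant. Let $X\subset C\cap D$ be its norm support.

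*Step 4. The set $X$ lies in $\mathrm{EP}(f)\cap(A+B)^{-1}0$.*

Suppose that $Qp\ne p$ for some $p\in X$ and one of the two choices of $Q$. Put $\theta=0$ if $Sp=p$, and $\theta=1$ otherwise.

By Lemma 1(iii) and the metrizability of $D$, there are $\delta>0$ and a weakly open neighborhood $O$ of $p$ in $D$ such that
$$\|x-Qx\|>2\delta\qquad\forall x\in O.$$
If $\theta=1$, decrease $\delta$ so that $\|Sp-p\|>4\delta$. Choose $\varepsilon\in(0,\delta)$ with $\{x\in D:\|x-p\|<2\varepsilon\}\subset O$. Take $\mathcal B_0$ from Lemma 4(ii), with $\mathcal B_0=\mathbb Z$ if $\theta=0$, and put
$$\eta=\nu\{q\in X:\|q-p\|<\varepsilon\}>0.$$

Every $q$ in this set satisfies $S^iq\in O$ for all nonnegative $i\in\mathcal B_0$. If $\theta=1$, Lemma 4(i) also gives $\|S^{i+1}q-S^iq\|=\|Sq-q\|>2\delta$ for all $i\ge0$.

Fix $L$. Let $\mathcal O_L$ consist of the sequences in $\mathcal D$ such that, for $0\le i<L$,

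- $p_{i+s}\in O$ whenever $i+s\in\mathcal B_0$;
- $\|p_{i+1}-p_i\|>2\delta$, if $\theta=1$.

This set is open, since the norm is weakly lower semicontinuous. By Step 3, $\mu(\mathcal O_L)\ge\eta$.

By (17) and (21), for all $k$ outside a set whose $\mathsf P_j$-probability tends to zero,
$$\|\tilde x_n-x_{n+s}\|\le\delta/2\quad\text{and}\quad\|h_n-x_{n+1}\|\le\delta\qquad(k\le n<k+L).$$
Take such a $k$ with $(x_k,x_{k+1},\dots)\in\mathcal O_L$, and let $k\le n<k+L$. Then $\|\tilde x_n-Q\tilde x_n\|>\delta$ if $n\in k-s+\mathcal B_0$, and $\|x_n-h_n\|>\delta$ if $\theta=1$. So (16) and (18) give

$$\sum_{n=k}^{k+L-1}\big(w_n\mathbf 1_{k-s+\mathcal B_0}(n)+\theta\alpha_n\big)\le\frac{2M}{\delta^2}\sum_{n=k}^{k+L-1}\Delta_n. \tag{23}$$

By (22), the lower limit of the $\mathsf P_j$-probability of (23) is at least $\eta$.

On the other hand, (15) shows that for $K_0>0$ and large $j$,
$$\mathsf P_j\Big\{k:\sum_{n=k}^{k+L-1}\Delta_n>K_0L\beta_k\Big\}\le\frac1{K_0L\,\beta(I_j)}\sum_{k\in I_j}\sum_{n=k}^{k+L-1}\Delta_n\le\frac{M}{K_0\,\beta(I_j)}.$$
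Take $K_0=2M/(\eta\tau)$ and $K=2MK_0/\delta^2$. These numbers do not depend on $L$. We conclude that, for every $L$,

$$\operatorname{dens}\Big\{k:\sum_{n=k}^{k+L-1}\big(w_n\mathbf 1_{k-s+\mathcal B_0}(n)+\theta\alpha_n\big)\le KL\beta_k\Big\}\ge\frac{\eta\tau}2. \tag{24}$$

If $\theta=0$, this contradicts (8) for the control sequence $\{w_n\}$. If $\theta=1$, apply Lemma 3(ii) to $\mathcal B_0$. It places the set in (24) inside the union of the sets in (8) for finitely many control sequences, chosen independently of $L$. By subadditivity, the left side of (24) then tends to zero as $L\to\infty$, which is again a contradiction.

*Step 5. Along the subsequence chosen in Step 2, $\lim_j\sum_{k\in I_j}\vartheta_k\le0$.*

By Step 4 and convexity, the barycenter $\bar p$ of $\nu$ lies in $\mathrm{EP}(f)\cap(A+B)^{-1}0$. By Lemma 4(iii), it lies in $\Omega$. Since $y_k-x_{k+1}\to0$ and $\sum_{k\in I_j}\beta_k^2\to0$, we obtain
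$$\sum_{k\in I_j}\vartheta_k\to-2\tau\langle g,\bar p\rangle\le0.$$

*Step 6. Strong convergence.*

Let $\Theta_m$ be the supremum of $0$ and of the sums $\sum_{k\in I}\vartheta_k$ over all intervals with $\min I\ge m$ and $\beta(I)\le1$. We claim that $\Theta_m\to0$. Otherwise there are such intervals $I_j$, with $\min I_j\to\infty$, on which the sums exceed a fixed positive number. Since $\vartheta_k=O(\beta_k)$, a subsequence satisfies (19), contrary to Step 5.

For each large $n$, choose $m<n$ with $\frac12\le\beta_m+\dots+\beta_{n-1}\le1$. Then $m\to\infty$ as $n\to\infty$. Iterating (14) gives
$$\|x_n\|^2\le e^{-\gamma}\|x_m\|^2+\sum_{k=m}^{n-1}\pi_k\vartheta_k,\qquad\pi_k=\prod_{k<i<n}(1-2\gamma\beta_i).$$
The numbers $\pi_k$ lie in $[0,1]$ and increase with $k$. Summation by parts therefore bounds the last sum by $\Theta_m$. Hence $\limsup\|x_n\|^2\le e^{-\gamma}\limsup\|x_n\|^2$, and $x_n\to0=z_0$. □

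**Theorem 7.** *Let $\{\beta_n\}$ satisfy (6). Suppose that some control sequence $\{c_n\}$ and some intervals satisfying (19) have $\sup_j\sum_{n\in I_j}c_n<\infty$. Then there is a finite-dimensional problem with $V=I$ for which (2), with $S_n\equiv S$, does not converge to a point of $\Omega$.*

*Proof.* Apply Lemma 5 with $O_n=I$ and $p_n=q_n$. If $c_n=w_n\mathbf 1_{\mathcal B}(n)+\alpha_n$, then $\kappa_n\le2c_n$ by (12). If $c_n=w_n$, take $\mathcal B=\mathbb Z$; then $q_n=e$ and $\kappa_n=c_n$. In both cases (13) holds, the second sum tending to $\tau(d+1)^{-1/2}$. □

**Theorem 8.** *For sequences $\{\alpha_n\}$, $\{\lambda_n\}$, $\{r_n\}$ satisfying (4), the following are equivalent.*

(a) *For every problem, every approximation of $S$, and every $\{\beta_n\}$ satisfying (6), iteration (2) converges strongly to $z_0$.*

(b) *For every finite-dimensional problem with $V=I$ and every nonincreasing $\{\beta_n\}$ satisfying (1), iteration (2) with $S_n\equiv S$ converges to a point of $\Omega$.*

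(c) *Both $\{r_n\}$ and $\{\lambda_n\}$ satisfy* (C1) *and* (C2).

*Proof.* Clearly (a) implies (b).

Assume (c), and let $\{c_n\}$ be a control sequence. For all large $L$, the sums $c_m+\dots+c_{m+L-1}$ have a positive lower bound independent of $m$. Since $\beta_m\to0$, the sets in (8) are then finite. Theorem 6 gives (a).

Suppose that (c) fails. Then there is a control sequence $\{c_n\}$ such that, for each $\delta>0$, we have $c_n\le\delta$ on arbitrarily long intervals. Choose intervals $I_1,I_2,\dots$, each to the right of the preceding one, with $|I_j|=2^j$ and $c_n\le2^{-j}$ on $I_j$. Put
$$\beta_n=2^{-j}\qquad\text{for }\max I_{j-1}<n\le\max I_j,$$
where $\max I_0=0$. This sequence is nonincreasing and satisfies (1). Also $\beta(I_j)=1$ and $\sum_{n\in I_j}c_n\le1$. By Theorem 7, (b) fails. □

**Theorem 9.** *Assume (4) and $\sum\alpha_n<\infty$, and fix $\{\beta_n\}$ satisfying (6). The following are equivalent.*

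(a) *For every problem and every approximation of $S$, iteration (2) converges strongly to a point of $\Omega$.*

(b) *For both $t_n=r_n$ and $t_n=\lambda_n$, and for every Bohr set $\mathcal B$, the sequence $\{w_n\mathbf 1_{\mathcal B}(n)\}$ dominates $\{\beta_n\}$.*

*Proof.* Every control sequence is termwise at least one of the sequences in (b). Hence (b) implies (a) by Theorem 6.

Suppose that (b) fails for some $\{t_n\}$ and $\mathcal B$. Then there are $K,\eta>0$ and integers $L_j\to\infty$, $L_j\ge2$, such that $\operatorname{dens}N_j>\eta$, where
$$N_j=\Big\{m:\sum_{n=m}^{m+L_j-1}w_n\mathbf 1_{\mathcal B}(n)\le KL_j\beta_m\Big\}.$$

Choose $m_j$ with $\beta(N_j\cap I(m_j))>\eta$, and let $I_j$ be $I(m_j)$ extended by $L_j$ integers to the right. By (6) and (7), we can take the $m_j$ so large that the $I_j$ are disjoint and
$$\beta(I_j)\le2,\qquad L_j\sum_{n\in I_j}|\beta_{n+1}-\beta_n|\le1/j.$$

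Cover $N_j\cap I(m_j)$ by disjoint windows $[m,m+L_j)\subset I_j$, each starting at the least point of that set not yet covered. Let $Z_j$ be the set of their left endpoints. Then

$$\sum_{m\in Z_j}\sum_{n=m}^{m+L_j-1}|\beta_n-\beta_m|\le\frac1j,\qquad\text{and hence}\qquad\eta-\frac1j\le L_j\sum_{m\in Z_j}\beta_m\le3. \tag{25}$$

On each window put $\psi_n=(\pi/L_j)\min\{n-m,\,m+L_j-n\}$, and put $\psi_n=0$ outside all windows. In the notation of Lemma 5, define
$$p_n=(\sin\psi_n)\,q_n+(\cos\psi_n)(-1)^ne'.$$
A rotation $O_n$ through the angle $\psi_{n+1}-\psi_n$, in the plane of $q_{n+1}$ and $e'$, takes $Up_n$ to $p_{n+1}$. We have $O_n\to I$ and $\langle e,p_n\rangle\ge0$.

If $\psi_{n+s}\ne0$, then $n$ lies in a window. So (12) and (25) give
$$\sum_{n\in I_j}\kappa_n\le3K+2\sum_n\alpha_n.$$
Since $\sum_{i=1}^{L}\sin(\pi i/L)\ge L/2$ for $L\ge2$, (25) also gives
$$\sqrt{d+1}\sum_{n\in I_j}\beta_n\langle e,p_{n+1}\rangle=\sum_{n\in I_j}\beta_n\sin\psi_{n+1}\ge\frac12\Big(\eta-\frac1j\Big)-\frac1j.$$
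Thus (13) holds, and (a) fails by Lemma 5. □

*Remark 10.* If $\alpha_n\to0$, then (C1) and (C2) together say that every Bohr set contains a syndetic set on which $t_n$ is bounded away from zero. If $\inf\alpha_n>0$, then (C2) is automatic and only (C1) remains. This agrees with the intermittent controls familiar in the averaged setting [13, 14].

*Remark 11.* The bound $\bar\lambda<2\alpha$ cannot simply be dropped. Take $H=C=\mathbb R$, $A=I/\alpha$, $B=0$, $f=0$, $S_n=S=-I$, $V=I$, and $\lambda_n=2\alpha$. Then $\Omega=\{0\}$, but $x_n\to\omega$.

The next corollary contains [6, Theorem 9].

**Corollary 12.** *Assume (4), (6), and $\beta_n/\min\{1,r_n,\lambda_n\}^2\to0$. Then (2) converges strongly to $z_0$ for every problem and every approximation of $S$.*

*Proof.* Fix a Bohr set $\mathcal B$, and let $L$ be so large that $\mathcal B$ meets every interval of length $L$. If $\min_{m\le n<m+L}\beta_n<\beta_m/2$, then
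$$\beta_m\le2\sum_{n=m}^{m+L-1}|\beta_{n+1}-\beta_n|.$$
By (7), the set $N$ of such $m$ has $\operatorname{dens}N=0$. As $m\to\infty$ outside $N$, we have $\beta_m^{-1}\sum_{n=m}^{m+L-1}w_n\mathbf 1_{\mathcal B}(n)\to\infty$. Theorem 6 applies. □

With $f=0$, $A=0$, $B=N_C$, and $\alpha_n=0$, this corollary also bears on the convergence theorems for sequences of mappings in [8] and [9, Theorem 3.3]. In Hilbert space and under (6), their summability hypothesis on $S_{n+1}-S_n$ can be replaced by pointwise convergence to a mapping $S$ with $\mathrm{Fix}(S)=\bigcap_n\mathrm{Fix}(S_n)$.

**Example 13.** Let $S_n\equiv S$, $\sum\alpha_n<\infty$, $\lambda_n=\alpha$, and $0<\varepsilon<1$. Put $r_n=1$ for $n\in R$ and $r_n=1/n$ otherwise. Write $\operatorname{fr}$ for the fractional part.

(i) Let $R=\{n:\operatorname{fr}(n\sqrt2)\ge\varepsilon\}$, a set of natural density $1-\varepsilon$. Its complement contains the positive elements of a Bohr set $\mathcal B$, and the corresponding control sequence is summable. By Theorem 7, for *every* $\{\beta_n\}$ satisfying (6) the method fails on some problem.

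(ii) Let $R=\{n:\operatorname{fr}(n^2\sqrt2)<\varepsilon\}$, a set of natural density $\varepsilon$. Given a Bohr set $\mathcal B$, take $\phi$ from Lemma 3(iii). Take also a continuous, 1-periodic function $F\ge0$, not identically zero, that vanishes outside $(0,\varepsilon)$ modulo 1.

By Weyl's differencing argument [24], for each integer $k\ne0$ and each real $t$, the averages of $\exp(2\pi i(k\sqrt2\,n^2+tn))$ over $[m,m+L)$ tend to zero uniformly in $m$ as $L\to\infty$. Approximating $F$ by trigonometric polynomials, we find that the averages of $\phi(n)F(n^2\sqrt2)$ tend uniformly to $b_0\int_0^1F>0$. Hence $R\cap\mathcal B$ is syndetic. By Theorem 8, the method converges for every problem and every $\{\beta_n\}$ satisfying (6).

**Example 14.** Let $S_n\equiv S$, $\lambda_n=\alpha$, and $\beta_n=(n+1)^{-\sigma}$ with $0<\sigma\le1$. Let $r_n=n^{-\rho_i}$ for $n\equiv i\pmod q$, where $\rho_1,\dots,\rho_q\ge0$.

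- For $\alpha_n\equiv0$, the method converges to a point of $\Omega$ for every problem if and only if $2\max_i\rho_i<\sigma$.
- For $\alpha_n\equiv\frac12$, it does so if and only if $2\min_i\rho_i<\sigma$.

Indeed, $w_n/\beta_n\to\infty$ on a residue class with $2\rho_i<\sigma$, and $w_n\le2\beta_n$ on every other class. Both assertions therefore follow from Theorems 6 and 7.

## 4. Applications

We specialize the results to a variational inequality and to a convex minimization problem, each coupled with a fixed-point constraint. Throughout this section, $S:C\to C$ is nonexpansive, $V$ is strongly monotone and Lipschitz, and $\{\beta_n\}$ satisfies (6).

Call a positive sequence $\{t_n\}$ *admissible* if $\{\min\{1,t_n\}^2\,\mathbf 1_{\mathcal B}(n)\}$ dominates $\{\beta_n\}$ for every Bohr set $\mathcal B$. By the proofs of Theorem 8 and Corollary 12, each of the following conditions is sufficient:

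- $\beta_n/\min\{1,t_n\}^2\to0$;
- every Bohr set contains a syndetic set on which $t_n$ is bounded away from zero.

Let $VI(C,A)=\{z\in C:\langle Az,y-z\rangle\ge0\ \forall y\in C\}$.

**Theorem 15.** *Let $A:C\to H$ be $\alpha$-inverse strongly monotone, and let $\Omega=VI(C,A)\cap\mathrm{Fix}(S)$ be nonempty. If $\{\lambda_n\}$ is admissible and $\sup\lambda_n<2\alpha$, then the sequence*
$$x_{n+1}=\beta_n\omega+(I-\beta_nV)P_C(I-\lambda_nA)SP_Cx_n$$
*converges strongly to the solution of (5).*

*Proof.* The resolvents of $N_C$ equal $P_C$, and $(A+N_C)^{-1}0=VI(C,A)$. Apply Theorem 6 with $B=N_C$, $f=0$, $r_n=1$, and $\alpha_n=0$. □

**Theorem 16.** *Let $\Phi:C\to\mathbb R$ be convex and lower semicontinuous, and let $\Omega=\operatorname{argmin}_C\Phi\cap\mathrm{Fix}(S)$ be nonempty. If $\{r_n\}$ is admissible, then the sequence defined by*
$$u_n=\operatorname*{argmin}_{y\in C}\Big\{\Phi(y)+\frac1{2r_n}\|y-x_n\|^2\Big\},\qquad x_{n+1}=\beta_n\omega+(I-\beta_nV)Su_n$$
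*converges strongly to the solution of (5).*

*Proof.* The function $f(x,y)=\Phi(y)-\Phi(x)$ satisfies (A1)–(A4). For it, $\mathrm{EP}(f)=\operatorname{argmin}_C\Phi$ and $u_n=T_{r_n}x_n$. Apply Theorem 6 with $A=0$, $B=N_C$, $\lambda_n=\alpha$, and $\alpha_n=0$. □

## References

[1] R. Wittmann, "Approximation of fixed points of nonexpansive mappings," *Archiv der Mathematik*, vol. 58, pp. 486–491, 1992.

[2] B. Halpern, "Fixed points of nonexpanding maps," *Bulletin of the American Mathematical Society*, vol. 73, pp. 957–961, 1967.

[3] I. Yamada, "The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings," in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, pp. 473–504, North-Holland, 2001.

[4] E. Blum and W. Oettli, "From optimization and variational inequalities to equilibrium problems," *The Mathematics Student*, vol. 63, pp. 123–145, 1994.

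[5] P. L. Combettes and S. A. Hirstoaga, "Equilibrium programming in Hilbert spaces," *Journal of Nonlinear and Convex Analysis*, vol. 6, pp. 117–136, 2005.

[6] H.-C. Wu, C.-Z. Cheng, and D.-N. Qu, "Strong convergence theorems for maximal monotone operators, fixed-point problems, and equilibrium problems," *ISRN Applied Mathematics*, vol. 2013, Article ID 708548, 2013.

[7] S. Takahashi and W. Takahashi, "Viscosity approximation methods for equilibrium problems and fixed point problems in Hilbert spaces," *Journal of Mathematical Analysis and Applications*, vol. 331, pp. 506–515, 2007.

[8] K. Aoyama, Y. Kimura, W. Takahashi, and M. Toyoda, "Approximation of common fixed points of a countable family of nonexpansive mappings in a Banach space," *Nonlinear Analysis*, vol. 67, pp. 2350–2360, 2007.

[9] K. Aoyama and Y. Kimura, "A note on the hybrid steepest descent methods," arXiv:1101.0881, 2011.

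[10] T. Suzuki, "A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings," *Proceedings of the American Mathematical Society*, vol. 135, pp. 99–106, 2007.

[11] P.-E. Maingé, "Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization," *Set-Valued Analysis*, vol. 16, pp. 899–912, 2008.

[12] K. Aoyama and Y. Kimura, "Strong convergence theorems for strongly nonexpansive sequences," *Applied Mathematics and Computation*, vol. 217, pp. 7537–7545, 2011.

[13] A. Cegielski and R. Zalas, "Methods for variational inequality problem over the intersection of fixed point sets of quasi-nonexpansive operators," *Numerical Functional Analysis and Optimization*, vol. 34, pp. 255–283, 2013.

[14] A. Gibali, S. Reich, and R. Zalas, "Outer approximation methods for solving variational inequalities in Hilbert space," arXiv:1702.00812, 2017.

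[15] N. Dumitru and L. Leuştean, "Quantitative asymptotic regularity and $T$-asymptotic regularity for the inexact generalized Halpern iteration," arXiv:2603.17105, 2026.

[16] J.-B. Baillon, "Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert," *Comptes Rendus de l'Académie des Sciences de Paris*, vol. 280, pp. 1511–1514, 1975.

[17] C. M. Dafermos and M. Slemrod, "Asymptotic behavior of nonlinear contraction semigroups," *Journal of Functional Analysis*, vol. 13, pp. 97–106, 1973.

[18] R. T. Rockafellar, "Augmented Lagrangians and applications of the proximal point algorithm in convex programming," *Mathematics of Operations Research*, vol. 1, pp. 97–116, 1976.

[19] Y. J. Cho, S. M. Kang, and H. Zhou, "Some control conditions on iterative methods," *Communications on Applied Nonlinear Analysis*, vol. 12, pp. 27–34, 2005.

[20] F. Cianciaruso, G. Marino, and L. Muglia, "Iterative methods for equilibrium and fixed point problems for nonexpansive semigroups in Hilbert spaces," *Journal of Optimization Theory and Applications*, vol. 146, pp. 491–509, 2010.

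[21] S. Takahashi, W. Takahashi, and M. Toyoda, "Strong convergence theorems for maximal monotone operators with nonlinear mappings in Hilbert spaces," *Journal of Optimization Theory and Applications*, vol. 147, pp. 27–41, 2010.

[22] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, 2011.

[23] C. Corduneanu, *Almost Periodic Functions*, 2nd edition, Chelsea, 1989.

[24] L. Kuipers and H. Niederreiter, *Uniform Distribution of Sequences*, Wiley, 1974.
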